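# Linear Regression with $k$ Bits per Sample: The Price of an Unknown Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $d$-dimensional linear regression when each of $n$ samples is held by a different agent, who sends $k\le d$ bits to a learner. Quantizers may be chosen adaptively, and the covariate distribution is unknown and possibly ill-conditioned. For mean estimation and well-conditioned regression, such a constraint multiplies the centralized risk $d/n$ by $d/k$. We prove that for distribution-free regression the factor is $(d/k)^2$: unless the comparator's norm is small, the minimax excess risk is $\widetilde\Theta(\min\{1,d^3/(k^2n)\})$. Our main result is the lower bound. It shows that even for jointly Gaussian data with condition number $\kappa$, constant excess risk requires $\widetilde\Omega(\frac{d^2}{k}\min\{\kappa,\frac dk\})$ samples. The matching distribution-free upper bound is attained by a quantized online Newton method. When the covariate distribution is known, the same method attains $\widetilde O(d^2/(kn))$. Thus, not knowing the design, which is free in centralized regression, costs a factor of about $d$ at one bit per sample.

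## 1 Introduction

Regression models are often trained on data that never reach the learner in full. A phone or sensor records one example, receives instructions from a server, and replies with a few bits. The features on such devices are typically correlated in ways that the server does not know, and anything it learns about these correlations must pass through the same narrow link as the labels.

Without a communication constraint, unknown correlations are harmless. For bounded labels, excess squared error $O(d/n)$ is attainable under every covariate distribution [12, 19]. With $k$ bits per sample, existing theory mainly follows two routes:

- Work on distributed estimation [24, 6, 5, 1] gives sharp rates for *location models and well-conditioned designs*. In the Gaussian case the risk grows by a factor of $d/k$, so only the total number of bits $nk$ matters.
- Work on quantized gradient methods [3, 18] allows *arbitrary distributions*. The sample size again grows by a factor of $d/k$, but the guarantees depend polynomially on the comparator's norm or on the condition number.

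Neither route determines whether the distribution-free rate survives quantization at the usual price of $d/k$. Whitening the covariates first is expensive, but one might hope to avoid it, since the target has $d$ parameters while a preconditioner has $d^2$. We show that this expense cannot be avoided, and we determine the minimax rate up to logarithmic factors.

Sections 1.1 and 1.2 cover earlier work and our contributions. Section 2 defines the model, Section 3 states the results, and Section 4 describes the algorithm. All proofs are in the appendices.

### 1.1 Related Work

**Distributed Estimation.** Zhang et al. [24] and Braverman et al. [6] proved communication lower bounds for regression by reduction from mean estimation, which is tight for well-conditioned designs. Acharya et al. [1] give a general method for interactive protocols. Closest to our lower bound is the work of Barnes, Han and Özgür [5]. They bound the Fisher information of a $k$-bit message by $O(k)$ for sub-Gaussian scores and $O(k^2)$ for sub-exponential scores, and then apply the van Trees inequality [13]. We use both ideas. A direct application to the regression coefficients gives only $d^2/(kn)$, because it applies equally to a learner who knows the design.

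**Ill-Conditioned Regression with Limited Resources.** Quantized preconditioners [2] and the communication complexity of regression [22] have been studied for machines that hold many samples and may speak repeatedly. Braverman et al. [7] proved that ill-conditioned regression needs $\Omega(d)$ exact gradient queries. Sharan, Sidford and Valiant [20] conjectured that limited *memory* forces a polynomial dependence on the condition number. We prove a dependence of this kind for limited *communication*, which does not imply their conjecture. Under local privacy, Chen et al. [8] characterize regression with unknown design up to factors polynomial in $d$. For contextual bandits, Hanna, Yang and Fragouli [14] use one bit per round when the context distribution is known, and about $5d$ bits otherwise.

**One-Bit Estimation and Online Regression.** Our gradient quantizer splits magnitudes into dyadic bands, as in the mean estimators of [11, 17] and [25, Appendix B]. As in [25], logarithmically many bands cover a polynomial range at a logarithmic cost in variance. Directions are encoded by signs after a random rotation, as in [21]. Our update and its log-determinant analysis follow online least squares and the online Newton step [23, 4, 15]. Down-weighting points of high leverage appears in [16, 8], and sampling by online leverage appears in [9].

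### 1.2 Contributions

- We prove that $\widetilde\Omega(\frac{d^2}{k}\min\{\kappa,\frac dk\})$ samples are needed for Gaussian regression with condition number $\kappa$, even with adaptive quantizers and nonlinear predictors. To our knowledge, no earlier bound for this problem exceeded $d^2/k$ by a polynomial factor.
- We deduce a distribution-free lower bound of $\widetilde\Omega(\min\{1,d^3/(k^2n)\})$, and match it with a polynomial-time protocol for every $1\le k\le d$.
- We show that knowing the covariate distribution reduces the risk to $\widetilde O(d^2/(kn))$, so the additional factor is due to the unknown design.

## 2 Problem Setup

Let $(X_t,Y_t)_{t=1}^n$ be i.i.d. from an unknown distribution $\mathcal D$ on $\mathbb R^d\times\mathbb R$, and let $1\le k\le d$. A *$k$-bit protocol* uses a shared random seed, and round $t$ proceeds as follows:

1. Based on the seed and the messages $m_1,\dots,m_{t-1}$, the learner selects a randomized quantizer $Q_t(\cdot\mid x,y)$ with values in $\{0,1\}^k$.
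2. Agent $t$ observes $(X_t,Y_t)$ and sends $m_t\sim Q_t(\cdot\mid X_t,Y_t)$.

After round $n$, the learner outputs any measurable predictor $\hat f:\mathbb R^d\to\mathbb R$. We write $\mathcal R(f)=\mathbb E_{\mathcal D}(f(X)-Y)^2$, and $\mathcal R(\theta)$ for the risk of $x\mapsto\langle\theta,x\rangle$.

Let $\mathcal P_d$ contain all distributions with $\mathbb E\|X\|^2\le1$ and $|Y|\le1$ almost surely. For $B\ge1$, the minimax excess risk is
$$
\mathfrak M(n,d,k,B)=\inf_{\text{protocols}}\ \sup_{\mathcal D\in\mathcal P_d}\Big\{\mathbb E\,\mathcal R(\hat f)-\min_{\|\theta\|\le B}\mathcal R(\theta)\Big\}.
$$

**Remark 1 (Role of $B$).** Some bound on the range is needed, since the learner receives finitely many bits. Our upper bounds depend on $B$ only logarithmically. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides logarithms of $d$, $n$ and $B$.

**Remark 2 (Downlink).** Only messages from the agents are constrained. Our protocol broadcasts one vector and one $d\times d$ matrix per round.

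## 3 Main Results

Below, $c$, $C$ and $d_0$ denote positive absolute constants, which we have not optimized.

### 3.1 Lower Bounds

**Theorem 1 (Gaussian Lower Bound).** *Let $d\ge d_0$, $\kappa\ge512$, and*
$$
n\le\frac{c}{\log^6d}\cdot\frac{d^2}{k}\min\Big\{\kappa,\frac dk\Big\}.
$$
*For every $k$-bit protocol, there is a centered jointly Gaussian pair $(X,Y)$, with $\mathbb EY^2=1$ and with $\mathbb EXX^\top$ of condition number at most $\kappa$, such that*
$$
\mathbb E\,\mathcal R(\hat f)-\min_\theta\mathcal R(\theta)\ge\tfrac14 .
$$

**Theorem 2 (Distribution-Free Lower Bound).** *For $d\ge d_0$, $B\ge16\sqrt d$ and all $n\ge1$,*
$$
\mathfrak M(n,d,k,B)\ge c\min\Big\{1,\ \frac{\min\{B^2d/k,\ d^3/k^2\}}{n\log^6d}\Big\}.
$$

The idea is as follows. The covariate has the form $(a,\,Wa+\beta Y+\text{noise})$, where $a$ is Gaussian and $W$ is a large random matrix. The label becomes visible only after the mask $Wa$ is subtracted. For any single direction $u$, the learner can afford to estimate $u^\top W$, after which its messages are highly informative about $\langle u,\beta\rangle$. Hence no uniform bound on the information per message can prove the theorem.

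We instead construct, in the analysis, a subspace of directions that are conceded to the learner. It gains one dimension per $\widetilde\Theta(d^2/k^2)$ messages. We then split $a$ into $O(\log d)$ blocks, and show that averaging over each successive block halves the Fisher information outside this subspace, up to a term coming from the prior. Since $\beta$ has $\widetilde\Theta(d)$ coordinates, about $d^3/k^2$ messages are needed.

### 3.2 Upper Bounds

Let $J=1+\lceil\log_2(Bn)\rceil$.

**Theorem 3 (Unknown Design).** *For every $\mathcal D\in\mathcal P_d$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal R(\hat f)-\min_{\|\theta\|\le B}\mathcal R(\theta)\le C\Big(\frac{d^3J}{k^2n}+\frac{d^2J^2}{kn}\Big).
$$

**Theorem 4 (Known Design).** *If the learner knows the marginal law of $X$, a variant of Algorithm 1 has excess risk at most $Cd^2J^2/(kn)$ for every $\mathcal D\in\mathcal P_d$.*

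The zero predictor has risk at most one, so Theorems 2 and 3 give the minimax rate.

**Corollary 5 (Minimax Rate).** *For $d\ge d_0$, $1\le k\le d$, $B\ge16d/\sqrt k$ and all $n\ge1$,*
$$
\mathfrak M(n,d,k,B)=\widetilde\Theta\Big(\min\Big\{1,\frac{d^3}{k^2n}\Big\}\Big).
$$

In particular, the total number of bits does not determine the risk. A small constant excess risk takes $\widetilde\Theta(d^2)$ bits when they arrive $d$ at a time, and $\widetilde\Theta(d^3)$ bits when they arrive one at a time.

### 3.3 Discussion and Open Problems

Our bounds differ by logarithmic factors, and we do not determine the rate for $B<16d/\sqrt k$. The lower bound covers protocols in which each agent speaks once; we do not address repeated interaction with the same agent. Finally, Algorithm 1 outputs an average of clipped linear functions. Nonlinear predictors are needed for distribution-free guarantees even in the centralized problem [19].

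## 4 Proposed Algorithm

### 4.1 Preliminaries: Quantizing Curvature and Gradients

Let $V=24d/k$. A shared fair coin decides whether an agent reports curvature or a gradient. The following guarantee is proved in Appendix B.

**Lemma 6.** *Let $\rho>0$. Suppose an agent holds $v,\gamma\in\mathbb R^d$ with $\|v\|^2\le\rho$ and $\|\gamma\|\le B\sqrt n$. From one $k$-bit message, the learner can form a symmetric matrix $\hat Z$ and a vector $\hat\gamma$, at least one of which is zero, such that*
$$
\mathbb E\hat Z=vv^\top,\qquad \|\hat Z\|_F\le2\rho V,\qquad \mathbb E\|\hat Z\|_F^2\le2\rho V^2\|v\|^2,
$$
$$
\mathbb E\hat\gamma=\gamma,\qquad \mathbb E\|\hat\gamma\|^2\le4JV\|\gamma\|^2+2JV/n .
$$

### 4.2 Algorithm 1: Quantized Online Newton Regression

The learner keeps an iterate $w_t$ and a preconditioner $H_t$, and quantization takes place in the coordinates whitened by $H_t$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

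> **Algorithm 1.** Set $\rho=1/(4V(V+J))$, $w_1=0$ and $H_1=I/B^2$. For $t=1,\dots,n$:
>
> 1. The agent computes $z_t=H_t^{-1/2}X_t$, the leverage $\ell_t=\|z_t\|^2$, and the weight $\alpha_t=\min\{1,\rho/\ell_t\}\,\mathbf 1\{\|X_t\|\le\sqrt n\}$, with $\rho/0=\infty$.
> 2. Lemma 6 is applied to $v_t=\sqrt{\alpha_t}\,z_t$ and $\gamma_t=\alpha_t(\langle w_t,X_t\rangle-Y_t)z_t$, giving $\hat Z_t$ and $\hat\gamma_t$.
> 3. The learner sets $H_{t+1}=H_t^{1/2}(I+\hat Z_t)H_t^{1/2}$.
> 4. The learner sets $w_{t+1}$ to the projection of $w_t-H_t^{-1/2}\hat\gamma_t$ onto $\{\|w\|\le B\}$ in the norm $\|w\|_{H_t}=(w^\top H_tw)^{1/2}$.
>
> Output $\hat f(x)=\frac1n\sum_{t=1}^n\operatorname{clip}\langle w_t,x\rangle$.

The weights cap the leverage at $\rho\approx(k/d)^2$, which keeps quantization noise from cancelling the growth of $\log\det H_t$. Each down-weighted sample costs $O(1)$ in excess loss and raises the log-determinant by about $\rho$. The log-determinant grows by only $\widetilde O(d)$ in total, so there are $\widetilde O(d^3/k^2)$ such samples.

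## 5 Conclusion

Limiting each sample to $k$ bits multiplies the risk of distribution-free linear regression by $\widetilde\Theta((d/k)^2)$. One factor of $d/k$ is the familiar cost of quantization, and the other is the cost of not knowing the covariate distribution. It remains to determine the rate for small $B$, and whether repeated interaction with the agents changes it.

## Appendix A: Gaussian and Martingale Inequalities

All projectors in the appendices are orthogonal.

**Lemma 7.** *Let $K\ge1$ be an integer. Let $\mathbb E'$ denote expectation for a vector $a\in\mathbb R^r$ whose density with respect to $N(0,I_r)$ is at most $e^K$. For every $w\in\mathbb R^r$:*

*(i) $\mathbb E'\langle w,a\rangle^2\le6K\|w\|^2$.*

*(ii) If $K\le r/16$ and $\Pi$ is a projector of rank at least $r/2$, then*
$$
\mathbb E'\frac{|\langle w,\Pi a\rangle|}{\|\Pi a\|^2}\le\frac{17\sqrt K}{r}\|w\|.
$$

*Proof.* For a unit vector $w$, Jensen's inequality gives
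$$
\exp(\mathbb E'\langle w,a\rangle^2/4)\le\mathbb E'e^{\langle w,a\rangle^2/4}\le\sqrt2\,e^K,
$$
which proves (i).

Let $r'$ be the rank of $\Pi$. Under $N(0,I_r)$, the formula for negative chi-square moments gives
$$
\mathbb E\|\Pi a\|^{-4K}=\prod_{i=1}^{2K}(r'-2i)^{-1}\le(4/r)^{2K}.
$$
Hence $\mathbb E'\|\Pi a\|^{-4}\le(e^K(4/r)^{2K})^{1/K}=16e/r^2$. Part (ii) follows from Cauchy–Schwarz, part (i) applied to $\Pi w$, and $96e\le17^2$. ∎

**Lemma 8.** *Let $S_{t+1}=S_t+\delta_t$ be square-integrable random matrices, and let $P_1\succeq P_2\succeq\cdots$ be random projectors with $\mathbb E[\delta_t\mid S_t,P_{t+1}]=0$. Then*
$$
\mathbb E\|P_{n+1}S_{n+1}\|_F^2+\sum_{t=1}^n\mathbb E\|(P_t-P_{t+1})S_t\|_F^2\le\mathbb E\|S_1\|_F^2+\sum_{t=1}^n\mathbb E\|P_t\delta_t\|_F^2 .
$$

*Proof.* The cross term has mean zero, so
$$
\mathbb E\|P_{t+1}S_{t+1}\|_F^2=\mathbb E\|P_{t+1}S_t\|_F^2+\mathbb E\|P_{t+1}\delta_t\|_F^2 .
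$$
Substitute $\|P_{t+1}S_t\|_F^2=\|P_tS_t\|_F^2-\|(P_t-P_{t+1})S_t\|_F^2$, bound $\|P_{t+1}\delta_t\|_F\le\|P_t\delta_t\|_F$, and sum over $t$. ∎

## Appendix B: Details of the $k$-Bit Subroutines (Lemma 6)

**Directions.** Let $k'=\lceil k/2\rceil$, and let $\xi_1,\dots,\xi_{k'}$ be a shared, uniformly random orthonormal frame. For a unit vector $x$, put $\mu=\mathbb E|\langle\xi_1,x\rangle|$. The second and fourth moments of $\langle\xi_1,x\rangle$ are $1/d$ and $3/(d(d+2))$, so Hölder's inequality gives $\mu^2\ge1/(3d)$. Define
$$
\phi(x)=\frac{2}{k'\mu}\,\mathbf 1\{\langle\xi_1,x\rangle>0\}\sum_{i=1}^{k'}\operatorname{sign}(\langle\xi_i,x\rangle)\,\xi_i .
$$
By rotational symmetry, the sum has mean $k'\mu x$. Replacing $\xi_1$ by $-\xi_1$ preserves the sum and flips the indicator. Therefore
$$
\mathbb E\phi(x)=x,\qquad\|\phi(x)\|^2\le\frac4{k'\mu^2}\le V .
$$
A nonzero value of $\phi(x)$ is specified by $k'-1$ signs.

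**Curvature rounds (probability $1/2$).** Set $\hat\gamma=0$. With probability $\|v\|^2/\rho$, the agent computes two copies $\phi,\phi'$ of $\phi(v/\|v\|)$ using independent frames, and
$$
\hat Z=\rho(\phi\phi'^\top+\phi'\phi^\top).
$$
Otherwise $\hat Z=0$. One bit indicates whether $\hat Z\ne0$, so the message needs $1+2(k'-1)\le k$ bits.

Averaging also over the type of round gives $\mathbb E\hat Z=vv^\top$. Moreover, $\|\hat Z\|_F\le2\rho V$ and
$$
\mathbb E\|\hat Z\|_F^2\le\frac{\|v\|^2}{2\rho}(2\rho V)^2=2\rho V^2\|v\|^2 .
$$

**Gradient rounds (probability $1/2$).** Set $\hat Z=0$. Let $s_j=2^j/\sqrt n$ for $0\le j<J$. The bands $[0,s_0],(s_0,s_1],\dots,(s_{J-2},s_{J-1}]$ cover $[0,B\sqrt n]$.

A shared index $j$ is drawn uniformly. If $\|\gamma\|$ lies in band $j$, then with probability $\|\gamma\|/s_j$ the agent communicates
$$
\hat\gamma=2Js_j\,\phi(\gamma/\|\gamma\|).
$$
Otherwise $\hat\gamma=0$. This needs $k'\le k$ bits, and $\mathbb E\hat\gamma=\gamma$. For the band $j$ containing $\|\gamma\|$,
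$$
\mathbb E\|\hat\gamma\|^2\le2JVs_j\|\gamma\|\le2JV(2\|\gamma\|^2+1/n).\qquad∎
$$

## Appendix C: Proofs of Lower Bounds

### C.1 The Hard Instance

Let $L=\lceil4\log_2d\rceil$, $r=\lfloor d/(L+1)\rfloor$ and $\tau\ge2$. Let $\nu$ be either $N(0,1)$ or the uniform law on $\{\pm1\}$. The parameters are $\beta\in\mathbb R^r$ and $W=[W_1,\dots,W_L]$, with blocks $W_l\in\mathbb R^{r\times r}$.

To sample from $\mathcal D_{W,\beta}$, independently draw $Y\sim\nu$ and $a_1,\dots,a_L,g,g'\sim N(0,I_r)$. With $a=(a_1,\dots,a_L)$, set
$$
\omega=\beta Y+g',\qquad b=Wa+\omega+g,\qquad X=(a,\ b/\tau),
$$
and pad $X$ to dimension $d$ with independent standard Gaussians. Define
$$
\mathcal G=\{(W,\beta):\ \|W\|_{\rm op}\le3\tau,\ \ 0.9\le\|\beta\|^2\le1.1\}.
$$

**Lemma 9.** *For $(W,\beta)\in\mathcal G$, we have $\frac1{8\tau^2}I\preceq\mathbb EXX^\top\preceq16I$, and some $\theta$ with $\|\theta\|\le2\tau$ has $\mathcal R(\theta)\le0.7$.*

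*Proof.* The vector $(a,(b-Wa)/\tau)$ has covariance $\operatorname{diag}(I,(2I+\beta\beta^\top)/\tau^2)$, with eigenvalues in $[2/\tau^2,1]$. The linear map taking it to $(a,b/\tau)$ has norm at most $4$, as does its inverse. This gives the first claim.

The linear predictor $\langle\beta,b-Wa\rangle/(2+\|\beta\|^2)$ has risk $2/(2+\|\beta\|^2)\le0.7$. Its coefficient vector $(-W^\top\beta,\tau\beta)/(2+\|\beta\|^2)$ has norm at most $2\tau$. ∎

**Proposition 10.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $d\ge d_0$ and*
$$
n\le n_0:=\Big\lfloor\frac{c_0}{\log^6d}\cdot\frac{d^2}k\min\Big\{\tau^2,\frac dk\Big\}\Big\rfloor .
$$
*For either choice of $\nu$ and every $k$-bit protocol, some $(W,\beta)\in\mathcal G$ has $\mathbb E\,\mathcal R(\hat f)\ge0.95$ under $\mathcal D_{W,\beta}$.*

### C.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\nu=N(0,1)$ and $\tau^2=\kappa/128$, and combine Lemma 9 with Proposition 10. ∎

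*Proof of Theorem 2.* Take $\nu$ uniform on $\{\pm1\}$ and $\tau=B/(8\sqrt d)$, and divide $X$ by $4\sqrt d$. By Lemma 9, the instances in $\mathcal G$ now lie in $\mathcal P_d$ and have a comparator of norm at most $B$ with risk at most $0.7$. Also $n_0\ge1$ for large $d$.

Let $\pi=\min\{1,n_0/(20n)\}$. Consider the mixture that draws from the hard instance with probability $\pi$, and returns $(0,0)$ otherwise.

An $n$-round protocol for the mixture yields an $n_0$-round protocol for the hard instance. The seed decides which agents hold $(0,0)$, and the learner simulates those agents itself. If more than $n_0$ real samples are needed, it outputs the zero predictor, whose risk is $1$. By Markov's inequality this has probability at most $1/20$.

By Proposition 10, for some $(W,\beta)\in\mathcal G$, the original protocol's predictor therefore has expected risk at least $0.9$ on the hard component. Linear predictors have zero loss at $(0,0)$, so the excess risk under the mixture is at least $\pi(0.9-0.7)$. ∎

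The rest of this appendix proves Proposition 10.

### C.3 Scores of a Single Message

Draw the entries of $W$ independently from $N(0,\tau^2/d)$, and independently draw $\beta\sim N(0,I_r/r)$. We bound the Bayes risk for each fixed seed, so $Q_t$ is a function of $m_{<t}$. We absorb the padding and scaling into the quantizers and write them as $Q(m\mid y,a,b)$.

We also replace each message by a uniformly random one with probability $d^{-4}$. Since $n\le d^3$, this changes the transcript with probability at most $1/d$. After this change,
$$
e^{-K}\le Q\le1,\qquad K:=\lceil k+4\log d\rceil .
$$

In this subsection, fix $Q$, $W$ and $\beta$. A *record* is the tuple $(Y,\omega,a,m)$ arising from one sample and its message. For $0\le l\le L$, average the quantizer over $g$ and the first $l$ blocks:
$$
q_l(m\mid y,a_{>l},v)=\mathbb E_{a_{\le l},\,g}\,Q\Big(m\ \Big|\ y,\ a,\ v+\sum_{i\le l}W_ia_i+g\Big).
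$$
This function takes values in $[e^{-K},1]$. Because of the Gaussian convolution, it is smooth in $v$ and $W_{\le l}$, with bounded gradients. For $l\ge1$,
$$
q_l(m\mid y,a_{>l},v)=\mathbb E_{a_l}\,q_{l-1}(m\mid y,a_{\ge l},v+W_la_l).\tag{1}
$$

For a record, let $v_l=\omega+\sum_{i>l}W_ia_i$. Evaluating at $(m\mid Y,a_{>l},v_l)$, define
$$
\zeta_l=\nabla_v\log q_l\in\mathbb R^r,\qquad D_l=\nabla_{W_l}\log q_l\in\mathbb R^{r\times r}\quad(l\ge1\text{ for }D_l).
$$
The scores of the message alone are
$$
\delta_l=\nabla_{W_l}\log\mathbb P(m\mid W,\beta),\qquad\delta_\beta=\nabla_\beta\log\mathbb P(m\mid W,\beta),
$$
and both have mean zero.

**Lemma 11.** *For every fixed projector $P$, the following hold.*

*(a) $\zeta_l=\mathbb E[g\mid Y,\omega,a_{>l},m]$. Hence $\mathbb E[\|\zeta_l\|^2\mid Y]\le r$, and $\mathbb E\|P\zeta_l\|^2=\mathbb E\langle P\zeta_{l-1},\zeta_l\rangle$ for $l\ge1$.*

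*(b) For $l\ge1$, $\ \mathbb E\|P\delta_l\|_F^2\le\mathbb E\|PD_l\|_F^2\le6K\,\mathbb E\|P\zeta_{l-1}\|^2$.*

*(c) $\mathbb E\|P\delta_\beta\|^2\le\mathbb E[Y^2\|P\zeta_L\|^2]$.*

*(d) For a given record, its density and the vectors $\zeta_0,\dots,\zeta_{l-1}$ depend on $W_l$ only through $W_la_l$. For a given record, no $\zeta_i$ depends on $\beta$.*

*Proof.* (a) Differentiating the Gaussian density gives $\nabla_vq_l=\mathbb E_{a_{\le l},g}[gQ]$, and Bayes' rule gives the formula. The two consequences are Jensen's inequality and the tower property.

(b) Since $\mathbb P(m\mid W,\beta)=\mathbb E_{Y,\omega,a_{>l}}\,q_l$ and $v_l$ does not involve $W_l$, we have $\delta_l=\mathbb E[D_l\mid m]$. This gives the first inequality.

Let $\mathbb E'$ denote expectation given $(Y,\omega,a_{>l},m)$. Under this law, $a_l$ has density $q_{l-1}/q_l\le e^K$ with respect to $N(0,I_r)$. Differentiating (1) gives $D_l=\mathbb E'[\zeta_{l-1}a_l^\top]$. By Cauchy–Schwarz and Lemma 7(i), every vector $x$ satisfies
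$$
\|D_l^\top x\|^2=\sup_{\|w\|=1}\big(\mathbb E'[\langle x,\zeta_{l-1}\rangle\langle w,a_l\rangle]\big)^2\le6K\,\mathbb E'\langle x,\zeta_{l-1}\rangle^2 .
$$
Sum over an orthonormal basis of the range of $P$ and take expectations.

(c) Differentiating $\mathbb P(m\mid W,\beta)=\mathbb E\,q_L(m\mid Y,\beta Y+g')$ gives $\delta_\beta=\mathbb E[Y\zeta_L\mid m]$. Apply Jensen's inequality.

(d) With $\varphi$ denoting standard Gaussian densities, the record has density
$$
\nu(dY)\,\varphi(\omega-\beta Y)\,\varphi(a)\,q_0(m\mid Y,a,\omega+Wa).\tag{2}
$$
The function $q_i$ involves only $W_{\le i}$. For $i<l$, the block $W_l$ enters $v_i$ only through $W_la_l$. Neither $q_i$ nor $v_i$ involves $\beta$ once $\omega$ is given. ∎

### C.4 The Conceded Subspaces

We now build the subspaces by sampling, in the spirit of adaptive sampling for low-rank approximation [10]. The construction exists only in the analysis and does not affect the protocol.

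In each round $t$, draw an *auxiliary record* by applying $Q_t$ to a fresh sample from $\mathcal D_{W,\beta}$. Denote its vectors by $\zeta_{0,t},\dots,\zeta_{L,t}$. *Keep* this record with probability $p$, using an independent coin. The value of $p$ is chosen in Appendix C.6.

Let $N_t$ be the number of records kept before round $t$. For $0\le l\le L$, define
$$
U_{l,t}=\begin{cases}\operatorname{span}\{\zeta_{i,s}:\ i<l,\ s<t,\ \text{record }s\text{ kept}\}&\text{if }N_t\le r/4,\\ \mathbb R^r&\text{otherwise.}\end{cases}
$$
Let $P_{l,t}$ project onto $U_{l,t}^\perp$. These projectors decrease in both $l$ and $t$.

Let $\mathcal F_t$ be generated by $W$, $\beta$, and the real messages, coins and kept records before round $t$. Then $P_{l,t}$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the real and auxiliary records of round $t$ are i.i.d.

Let $\delta_{l,t}$ and $\delta_{\beta,t}$ be the scores of the real message $m_t$. The score in $W_l$ of the prior and the earlier real messages is
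$$
S_{l,t}=-\frac d{\tau^2}W_l+\sum_{s<t}\delta_{l,s}.
$$
For $l\ge1$, let $u_{l,t}$ be the unit vector along $P_{l,t}\zeta_{l-1,t}$, or zero if that vector vanishes. Define
$$
F_{l,t}=\mathbb E\|P_{l,t}\zeta_{l,t}\|^2,\qquad F_l=\sum_{t=1}^nF_{l,t},\qquad G_{l,t}=\mathbb E\|S_{l,t}^\top u_{l,t}\|^2 .
$$
Lemma 11(a) gives $F_0\le nr$. Our aim is to show that $F_L$ is much smaller.

**Lemma 12 (Score budget).** *For $1\le l\le L$,*
$$
p\sum_{t=1}^nG_{l,t}\le\frac{dr^2}{\tau^2}+6KF_{l-1}.
$$

*Proof.* Apply Lemma 8 to $S_{l,t}$ and $P_{l,t}$. Its hypothesis holds because $\delta_{l,t}$ has mean zero given $\mathcal F_t$, the auxiliary record and the coin of round $t$.

If the record is kept, then $u_{l,t}$ lies in the range of $P_{l,t}-P_{l,t+1}$. The coin is independent of $(S_{l,t},u_{l,t})$, so
$$
\mathbb E\|(P_{l,t}-P_{l,t+1})S_{l,t}\|_F^2\ge pG_{l,t}.
$$
On the right side of Lemma 8, $\mathbb E\|S_{l,1}\|_F^2=dr^2/\tau^2$. Finally, Lemma 11(b) and $P_{l,t}\preceq P_{l-1,t}$ give $\mathbb E\|P_{l,t}\delta_{l,t}\|_F^2\le6KF_{l-1,t}$. ∎

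### C.5 The Effect of One Block

The next lemma is the main step. It says that information survives averaging over $a_l$ only to the extent that the score for $W_l$ is large in the direction $u_{l,t}$.

**Lemma 13 (Masking).** *If $K\le r/16$, then for $1\le l\le L$ and every $t$,*
$$
F_{l,t}\le\frac{17\sqrt K}{r}\,F_{l-1,t}^{1/2}\,\big(2G_{l,t}+12KF_{l-1,t}\big)^{1/2}.
$$

*Proof.* Write $P=P_{l,t}$, $S=S_{l,t}$ and $u=u_{l,t}$. Let $(Y,\omega,a,m)$ be the auxiliary record of round $t$, with associated quantities $q_l$, $v_l$ and $D_l$. Put $h=P\zeta_{l-1,t}=\|h\|u$. If $N_t>r/4$ then $h=0$, so we may restrict all expectations to the event $N_t\le r/4$.

**Part 1: A second copy of the block.** Let $\tilde a\sim N(0,I_r)$ be independent of everything else, and set
$$
\tilde q=q_{l-1}\big(m\mid Y,(\tilde a,a_{>l}),\,v_l+W_l\tilde a\big).
$$
By (1), $q_l=\mathbb E_{\tilde a}\tilde q$ and $\zeta_{l,t}=\mathbb E_{\tilde a}[\nabla_v\tilde q]/q_l$. Lemma 11(a), applied given $\mathcal F_t$, yields
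$$
F_{l,t}=\mathbb E\langle h,\zeta_{l,t}\rangle=\mathbb E\,\frac{\langle h,\nabla_v\tilde q\rangle}{q_l}.\tag{3}
$$

**Part 2: Integration by parts.** Consider the $l$-th blocks $a_l$ of the current auxiliary record and of all previously kept records. Let $\Pi$ project onto the orthogonal complement of their span. Its rank is at least $r-r/4-1\ge r/2$. Put
$$
\psi=\Pi\tilde a/\|\Pi\tilde a\|^2,\qquad\text{so that}\qquad\langle\psi,\tilde a\rangle=1 .
$$

Condition on the following:

- $\beta$, the blocks $W_i$ for $i\ne l$, and $W_l(I-\Pi)$;
- the real messages, coins and kept records before round $t$;
- the current auxiliary record and $\tilde a$.

Only $W_l\Pi$ remains random. The product $W_la_l$ is fixed for each of these auxiliary records. By Lemma 11(d), their densities are constant in $W_l\Pi$, and so are $P$ and $h$. The vector $\psi$ is also fixed.

The conditional density of $W_l\Pi$ is therefore proportional to the Gaussian prior times the likelihood of the earlier real messages. Let $\partial$ denote differentiation in $W_l$ along the fixed matrix $h\psi^\top$, which satisfies $h\psi^\top\Pi=h\psi^\top$. The derivative of the conditional log-density is $h^\top S\psi$. Also,
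$$
\partial\tilde q=\langle h,\nabla_v\tilde q\rangle\langle\psi,\tilde a\rangle=\langle h,\nabla_v\tilde q\rangle,\qquad\partial\log q_l=h^\top D_l\psi .
$$

Integration by parts gives
$$
\mathbb E\,\partial(\tilde q/q_l)=-\mathbb E\big[(\tilde q/q_l)\,h^\top S\psi\big].
$$
There are no boundary terms, because $\tilde q/q_l$ and the likelihood are bounded with bounded gradients under the conditioning. All terms are also integrable unconditionally: $h$ and $D_l$ are bounded, $S$ is Gaussian plus a bounded term, and $\psi$ is square-integrable. Expanding the derivative and using (3), we obtain
$$
F_{l,t}=\mathbb E\Big[\frac{\tilde q}{q_l}\,h^\top(D_l-S)\psi\Big].\tag{4}
$$

**Part 3: Averaging over $\tilde a$.** Now fix everything except $\tilde a$. Then $h$, $D_l$, $S$ and $\Pi$ are fixed, and $\tilde q/q_l$ is a probability density with respect to $N(0,I_r)$, bounded by $e^K$. Applying Lemma 7(ii) to (4) gives
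$$
F_{l,t}\le\frac{17\sqrt K}r\,\mathbb E\big[\|h\|\,\|(D_l-S)^\top u\|\big].
$$
Since $P\preceq P_{l-1,t}$, we have $\mathbb E\|h\|^2\le F_{l-1,t}$. Since $u$ lies in the range of $P$, Lemma 11(b) gives
$$
\mathbb E\|D_l^\top u\|^2\le\mathbb E\|PD_l\|_F^2\le6KF_{l-1,t}.
$$
The claim follows from Cauchy–Schwarz. ∎

### C.6 Proof of Proposition 10

Let $\varepsilon\in(0,1)$ be a small absolute constant, to be fixed in Part 3. We take $c_0$ sufficiently small, and then $d_0$ sufficiently large, in terms of $\varepsilon$. Write $S_\beta=\sum_{t=1}^n\delta_{\beta,t}$.

**Part 1: Little information lies outside the subspace.** We show that $p$ can be chosen so that
$$
np\le\varepsilon r/L\qquad\text{and}\qquad\mathbb E\|P_{L,n+1}S_\beta\|^2\le\varepsilon r^2.\tag{5}
$$
For any $p$, Lemmas 8 and 11(c) give
$$
\mathbb E\|P_{L,n+1}S_\beta\|^2\le\sum_{t=1}^n\mathbb E\big[Y^2\|P_{L,t}\zeta_{L,t}\|^2\big],\tag{6}
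$$
where $Y$ in term $t$ is the label of auxiliary record $t$. If $n<\varepsilon r/L$, take $p=0$. Then the right side is at most $nr\le\varepsilon r^2$ by Lemma 11(a).

Otherwise take $p=\varepsilon r/(Ln)\le1$. We have $L=O(\log d)$, $K=O(k\log d)$ and $r=\Theta(d/\log d)$. The assumption $n\le c_0d^3/(k^2\log^6d)$ therefore implies
$$
p\ge30000\,K^2/r^2 .
$$
In particular, $K\le r/16$. Sum Lemma 13 over $t$, apply Cauchy–Schwarz, and then use Lemma 12 and $p\le1$:
$$
F_l^2\le\frac{289K}{r^2}F_{l-1}\Big(\frac{2dr^2}{p\tau^2}+\frac{24K}pF_{l-1}\Big)\le\frac14F_{l-1}^2+\frac{578Kd}{p\tau^2}F_{l-1}.
$$
Hence $F_l\le\frac12F_{l-1}+578Kd/(p\tau^2)$. Since $F_0\le nr\le d^4\le2^L$, iterating gives
$$
F_L\le1+\frac{1156\,KdLn}{\varepsilon\tau^2r}\le1+\frac{Cc_0r^2}{\varepsilon\log d},
$$
where the last step uses $n\le c_0\tau^2d^2/(k\log^6d)$.

For both choices of $\nu$, Cauchy–Schwarz gives $\mathbb E[Y^2\mathbf 1\{Y^2>16\log d\}]\le3d^{-4}$. By Lemma 11(a), the right side of (6) is thus at most $16F_L\log d+3$. This is at most $\varepsilon r^2$ by the choice of $c_0$ and $d_0$, which proves (5).

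By Markov's inequality and $L\ge4$, we also have
$$
\mathbb E\dim U_{L,n+1}\le Lnp+r\,\mathbb P(N_{n+1}>r/4)\le(L+4)np\le2\varepsilon r.\tag{7}
$$

**Part 2: No direction is correlated with $\beta$.** Let $\mathcal O$ consist of $W$, all real messages, all coins and all kept records. By Lemma 11(d), $U_{L,n+1}$ is a function of $\mathcal O$. By (2), the posterior log-density of $\beta$ given $\mathcal O$ has gradient
$$
-r\beta+S_\beta+\Gamma,\qquad\Gamma=\sum_{\text{kept records}}Y(\omega-\beta Y).
$$
The summands of $\Gamma$ are independent copies of $Yg'$, and are independent of the coins. Hence $\mathbb E\|\Gamma\|^2=npr\le\varepsilon r^2$.

Let $\lambda$ be the largest eigenvalue of $\mathbb E[\beta\beta^\top\mid\mathcal O]$, and let $x_\star$ be a corresponding $\mathcal O$-measurable unit eigenvector. Let $P'$ project onto the orthogonal complement of $U_{L,n+1}+\operatorname{span}\{x_\star\}$. Integrating by parts in the posterior, as in the proof of the van Trees inequality, gives
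$$
\mathbb E\langle P'\beta,\ r\beta-S_\beta-\Gamma\rangle=\mathbb E\operatorname{tr}P'.
$$
Using $\mathbb E\|\beta\|^2=1$, Cauchy–Schwarz, (5) and (7), we obtain
$$
r\,\mathbb E\|P'\beta\|^2\ge r-1-2\varepsilon r-2\sqrt\varepsilon\,r .
$$
Therefore, for large $d$,
$$
\mathbb E\lambda=\mathbb E\langle x_\star,\beta\rangle^2\le1-\mathbb E\|P'\beta\|^2\le5\sqrt\varepsilon.\tag{8}
$$

**Part 3: A new label is unpredictable.** Draw a test sample $(X,Y)$. Given $(\mathcal O,Y,a)$, the vector $b-Wa$ has law $N(\beta Y,2I)$, mixed over the posterior of $\beta$. Define a *null law* by replacing this mixture with $N(0,2I)$. Under the null law, $Y$ is independent of $(\mathcal O,X)$.

Let $\bar\beta=\beta\mathbf 1\{\|\beta\|\le2\}$, and let $\bar\beta'$ be an independent copy given $\mathcal O$. Then $|\langle\bar\beta,\bar\beta'\rangle|\le4$ and $\mathbb E[\langle\bar\beta,\bar\beta'\rangle^2\mid\mathcal O]\le4\lambda$. For a fixed label $|y|\le4$, the $\chi^2$-divergence of the mixture of $N(\bar\beta y,2I)$ from $N(0,2I)$ is
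$$
\mathbb E\big[e^{y^2\langle\bar\beta,\bar\beta'\rangle/2}-1\,\big|\,\mathcal O\big]\le8e^{32}\,\mathbb E\big[|\langle\bar\beta,\bar\beta'\rangle|\,\big|\,\mathcal O\big]\le16e^{32}\sqrt\lambda .
$$
By (8), Jensen's inequality and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the true and null laws of $(\mathcal O,X,Y)$ are within total variation distance
$$
\mathbb P(|Y|>4)+\mathbb P(\|\beta\|>2)+2e^{16}(5\sqrt\varepsilon)^{1/4}.
$$
The first term is below $10^{-4}$, and the second is at most $e^{-r/2}$. We fix $\varepsilon$ so that the sum is at most $10^{-3}$ for large $d$.

**Part 4: Conclusion.** For both choices of $\nu$ and every $x\in\mathbb R$,
$$
\mathbb E\min\{(x-Y)^2,9\}\ge0.99 .
$$
This is immediate for signs. For Gaussian labels, symmetry and unimodality place the minimum at $x=0$, where the value exceeds $0.99$. Since $\hat f$ is a function of $\mathcal O$, the truncated loss $\min\{(\hat f(X)-Y)^2,9\}$ has mean at least $0.99$ under the null law.

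We now pass to the true law, undo the random replacement of messages, and discard the event $(W,\beta)\notin\mathcal G$. Gaussian concentration gives $\mathbb P(\|W\|_{\rm op}>3\tau)\le e^{-d/2}$, and $\|\beta\|^2$ concentrates around one. So for large $d$, each of these three steps affects probability at most $10^{-3}$, and lowers the mean by at most $0.009$. It follows that
$$
\mathbb E\big[(\hat f(X)-Y)^2\,\mathbf 1\{(W,\beta)\in\mathcal G\}\big]\ge0.95 .
$$
This holds for every seed, and hence on average over the seed. Some $(W,\beta)\in\mathcal G$ therefore has $\mathbb E\,\mathcal R(\hat f)\ge0.95$. ∎

## Appendix D: Proof of Theorem 3 (Unknown Design)

Lemma 6 applies in every round, because $\|v_t\|^2=\alpha_t\ell_t\le\rho$ and $\|\gamma_t\|\le\sqrt\rho\,(B\sqrt n+1)\le B\sqrt n$. Let $\mathbb E_t$ denote expectation given the history before round $t$. By Lemma 6 and the choice of $\rho$,
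$$
\mathbb E_t\hat Z_t=\mathbb E_t[\alpha_tz_tz_t^\top],\qquad\|\hat Z_t\|_F\le\tfrac12,\qquad\mathbb E_t\|\hat Z_t\|_F^2\le\tfrac12\mathbb E_t[\alpha_t\ell_t],\qquad4JV\rho\le1.\tag{9}
$$
In particular, every $H_t$ is positive definite.

### D.1 Total Leverage

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, (9) gives
$$
\mathbb E_t\log\det(I+\hat Z_t)\ge\tfrac12\mathbb E_t[\alpha_t\ell_t].
$$
Also $\mathbb E_t[H_{t+1}-H_t]=\mathbb E_t[\alpha_tX_tX_t^\top]$, so $\mathbb E\operatorname{tr}H_{n+1}\le d/B^2+n$. The AM–GM and Jensen inequalities now give
$$
\mathbb E\sum_{t=1}^n\alpha_t\ell_t\le2\,\mathbb E\log\det(B^2H_{n+1})\le2d\log(1+nB^2/d)\le4dJ.\tag{10}
$$

### D.2 Excess Risk

Fix $\theta$ with $\|\theta\|\le B$. Define
$$
\hat y_t=\langle w_t,X_t\rangle,\qquad y_t^*=\langle\theta,X_t\rangle,\qquad\Delta_t=H_t^{1/2}(w_t-\theta).
$$
At most one of $H_t$ and $w_t$ changes in each round, and the projection does not increase the $H_t$-distance to $\theta$. Hence
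$$
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+\Delta_t^\top\hat Z_t\Delta_t-2\langle\hat\gamma_t,\Delta_t\rangle+\|\hat\gamma_t\|^2 .
$$
We have $\langle z_t,\Delta_t\rangle=\hat y_t-y_t^*$ and
$$
(\hat y_t-y_t^*)^2-2(\hat y_t-Y_t)(\hat y_t-y_t^*)=(y_t^*-Y_t)^2-(\hat y_t-Y_t)^2 .
$$
Put $\eta_t=4JV\alpha_t\ell_t\le\alpha_t\ell_t/\rho\le1$, so that $4JV\|\gamma_t\|^2=\alpha_t\eta_t(\hat y_t-Y_t)^2$. Taking expectations with Lemma 6, summing over $t$, and using $\|\Delta_1\|\le1$, we obtain
$$
\mathbb E\sum_{t=1}^n\alpha_t\Big[(1-\eta_t)(\hat y_t-Y_t)^2-(y_t^*-Y_t)^2\Big]\le1+2JV.\tag{11}
$$

Let $E_t=(\operatorname{clip}\hat y_t-Y_t)^2-(y_t^*-Y_t)^2$. Clipping does not increase the loss, and the clipped loss is at most $4$. The $t$-th summand in (11) is therefore at least
$$
\alpha_t(E_t-4\eta_t)\ge E_t-4(1-\alpha_t)-4\eta_t .
$$
If $0<\alpha_t<1$ then $\alpha_t\ell_t=\rho$, so
$$
1-\alpha_t\le\mathbf 1\{\|X_t\|>\sqrt n\}+\alpha_t\ell_t/\rho .
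$$
By Markov's inequality, the indicators have total expectation at most one. Combining these bounds with (10) and (11) gives
$$
\mathbb E\sum_{t=1}^nE_t\le5+2JV+\frac{32dJ}\rho.\tag{12}
$$

Since $w_t$ is independent of $(X_t,Y_t)$, convexity of the squared loss gives
$$
\mathbb E\,\mathcal R(\hat f)-\mathcal R(\theta)\le\frac1n\,\mathbb E\sum_{t=1}^nE_t .
$$
Substituting $1/\rho=4V(V+J)$ and $V=24d/k$ proves the theorem. ∎

## Appendix E: Proof of Theorem 4 (Known Design)

Run Algorithm 1 with $\rho=1/(4JV)$. Gradient rounds are unchanged. In curvature rounds, the learner uses the known law of $X$ to set
$$
\hat Z_t=2\,\mathbb E_t[\alpha_tz_tz_t^\top].
$$
This matrix is positive semidefinite, so $\|\hat Z_t\|_F\le2\mathbb E_t[\alpha_t\ell_t]\le2\rho\le\frac12$. Averaging over the type of round gives $\mathbb E_t\hat Z_t=\mathbb E_t[\alpha_tz_tz_t^\top]$ and
$$
\mathbb E_t\|\hat Z_t\|_F^2\le2\rho\,\mathbb E_t[\alpha_t\ell_t]\le\tfrac12\mathbb E_t[\alpha_t\ell_t].
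$$
Thus (9) holds. The argument of Appendix D uses only (9), the gradient guarantees of Lemma 6, and the fact that $H_t$ and $w_t$ do not change in the same round. Hence (12) holds with $1/\rho=4JV$, and the excess risk is at most $Cd^2J^2/(kn)$. ∎
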